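# Least Randomness and the Cost of Deterministic Feedback in Mutual Information Optimal Density Control of Noise-Free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information (MI) optimal density control steers a linear system between two Gaussian distributions, and its known solutions inject noise through the policy. We study how much of this randomness can be removed when arbitrary priors are allowed. The system is noise-free with invertible state matrices, and $\delta$ denotes the entropy of the uncontrolled terminal state minus that of the target. Suppose that the state dimension is $n\ge2$ and that one step is fully actuated. Then the infimum of the Shannon entropy injected by finite-cost policies is $\max\{0,-\delta\}$. A deterministic finite-cost policy exists if and only if $\delta>0$ or no control is needed. However, as $\delta\downarrow0$ with the problem data otherwise well conditioned, the optimal deterministic cost is $\frac n2(e^\delta-1)^{-2/n}+O(\log(1/\delta))$, while Gaussian policies have bounded cost. The lower bound holds for all horizons and input matrices, and both bounds extend to a terminal tolerance in total variation. For scalar systems, no deterministic finite-cost policy reaches a Gaussian target that reduces the uncontrolled variance by a factor strictly between one and two.

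## 1 Introduction

Density control asks for a feedback law that brings the state distribution to a given target. Enami and Kashima [1] combined it with a penalty on the mutual information (MI) between the state and the input. They proved that the optimal policy for a Gaussian prior is linear Gaussian, and they analyzed alternating optimization of the policy and the prior. They were motivated by the concern that the noise in such policies is undesirable in safety-critical use; see also [2]. The density constraint limits the effect of this noise at the terminal time, but the noise stays in the loop. We ask how much of it is necessary once the priors are unrestricted.

Two lines of work suggest that removing it should be cheap. For constraints on an expected cost, Atay, Chandrasekaran and Kostina [3] use the strong functional representation lemma [4] to replace a randomized policy by a mixture of two deterministic history-dependent policies. The information overhead is logarithmic. For constraints on a distribution, Ling and Li [5, Lemma 10] map the uniform law on one bounded set exactly to the uniform law on another set of the same volume. Their map is a piecewise translation, and the entropy of its displacement is bounded by the logarithm of a volume ratio plus four bits. For nonuniform targets such as Gaussians, [5] uses shared randomness.

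The standard obstruction is an entropy balance, of the kind used in data-rate theorems [6] and in [5, Proposition 9]. It says that lowering the state entropy by $\delta$ costs at least $\delta$. We show that, for Gaussian targets and $n\ge2$, the deterministic cost instead diverges at least as fast as $\delta^{-2/n}$ when $\delta\downarrow0$. We know of no earlier existence criterion or diverging lower bound for this problem. Our proofs treat it as a bin packing problem with no spare capacity. The use of test functions of the item size is borrowed from bin packing lower bounds [7].

**Contributions.** Consider a noise-free system with invertible state matrices. Let $\delta$ be the entropy of the uncontrolled terminal state minus that of the target, and let $\theta=e^{|\delta|}-1$.

1. If $n\ge2$ and one step is fully actuated, the infimum of the randomness of admissible policies is $\max\{0,-\delta\}$. It is attained unless $\delta=0$ and the target differs from the uncontrolled law (Theorem 1).
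2. Under the same assumptions, for small $\theta>0$, the optimal cost among least random policies is $\frac n2\theta^{-2/n}+O(\log(1/\theta))$. The implied constant depends on $n$ and on two conditioning parameters. The lower bound needs no actuation assumption. For $\delta>0$ we also determine, to the same accuracy, the deterministic cost at every total variation tolerance (Theorem 2).
3. The assumption $n\ge2$ is necessary. A scalar variance cannot be reduced by a factor in $(1,2)$ by an admissible deterministic policy (Theorem 3).

**Organization.** Section 2 states the problem and reduces it to a static one. Section 3 proves the lower bound, and Section 4 gives the matching construction. Section 5 derives the three theorems. Section 6 contains examples, and Section 7 concludes.

**Notation.** Logarithms are natural, $z_+=\max\{z,0\}$ and $\log^+z=(\log z)_+$. We write $|\cdot|$ for an absolute value, a determinant or the length of an interval. Mutual information is denoted by $\mathcal I$. Shannon entropy is denoted by $H$ and is infinite for a law that is not purely atomic. The total variation distance is half the $L^1$ distance between densities. All sets and maps are measurable, and Lebesgue null sets are ignored.

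## 2 Formulation of Density Control with Limited Randomness

We consider the problem of [1] without process noise and with the prior optimized over all distributions.

**Problem 1.** Find a policy $\pi=\{\pi_k\}_{k=0}^{T-1}$ that minimizes
$$J(\pi):=\sum_{k=0}^{T-1}\Big(\tfrac12\mathbb E\|u_k\|^2+\mathcal I(x_k;u_k)\Big)$$
subject to
$$x_{k+1}=A_kx_k+B_ku_k,\quad u_k\sim\pi_k(\cdot|x_k),\quad x_0\sim\mathcal N(0,\Sigma_{\rm ini}),\quad x_T\sim\mathcal N(0,\Sigma_{\rm fin}).$$
Here $x_k\in\mathbb R^n$, every $A_k$ is invertible, and $\Sigma_{\rm ini},\Sigma_{\rm fin}\succ0$.

A policy is *admissible* if it meets the constraints and $J(\pi)<\infty$. Its *randomness* is
$$\mathcal S(\pi):=\sum_{k=0}^{T-1}H(u_k|x_k),$$
and it is *deterministic* if $\mathcal S(\pi)=0$.

**Remark 1.** The objective of [1] is at least $J(\pi)$ for every prior, so our lower bounds apply to every prior class. Under the centered Gaussian priors of [1], the only deterministic policy of finite cost is $u_k\equiv0$.

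Let $\Phi(k,l)$ be the state transition matrix, and define
$$\Sigma_{\rm free}:=\Phi(T,0)\Sigma_{\rm ini}\Phi(T,0)^\top,\qquad \delta:=\frac12\log\frac{|\Sigma_{\rm free}|}{|\Sigma_{\rm fin}|},\qquad\theta:=e^{|\delta|}-1.$$
Fix $\kappa\ge1$ with $\kappa^{-1}\Sigma_{\rm fin}\preceq\Sigma_{\rm free}\preceq\kappa\Sigma_{\rm fin}$. The positive constants $c,C,\theta_0$, and the constants implied by $O(\cdot)$ in Sections 3 and 4, depend only on $n$ and $\kappa$. The next assumption is used only to construct policies.

**Assumption 1.** Some $B_j$ has full row rank. We then let $\beta$ be the spectral norm of $(\Phi(T,j+1)B_j)^\dagger\Sigma_{\rm fin}^{1/2}$.

Choose $L$ such that $L\Sigma_{\rm fin}L^\top=I$ and $\Sigma:=L\Sigma_{\rm free}L^\top$ is diagonal. Put
$$x:=L\Phi(T,0)x_0,\qquad y:=Lx_T,\qquad v:=y-x.$$
Then $x\sim\mu:=\mathcal N(0,\Sigma)$, and the target for $y$ is $\nu:=\mathcal N(0,I)$.

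Let $p:=n/2$, and let $\mathrm{vol}$ be $(2\pi)^{-p}$ times Lebesgue measure. The densities of $\mu$ and $\nu$ with respect to $\mathrm{vol}$ are $f=e^{-s}$ and $g=e^{-\sigma}$, where
$$s(x):=\delta+\tfrac12x^\top\Sigma^{-1}x,\qquad\sigma(y):=\tfrac12\|y\|^2.$$
For $\ell\ge0$ we have $\mathrm{vol}\{\sigma\le\ell\}=V(\ell):=\ell^p/\Gamma(p+1)$, and $\mathbb E_\nu\sigma=p$.

**Lemma 1.**

(a) If $J(\pi)$ and $\mathcal S(\pi)$ are finite, then $H(v|x)\le\mathcal S(\pi)$ and $H(v)\le J(\pi)+\mathcal S(\pi)$.

(b) Under Assumption 1, every joint law of $(x,y)$ with $x\sim\mu$ and $H(v)<\infty$ is realized by a policy with $\mathcal S(\pi)=H(v|x)$ and $J(\pi)\le H(v)+\frac12\beta^2\mathbb E\|v\|^2$.

(c) If $x\sim\mu$, $y\sim\nu$ and $H(v)<\infty$, then $H(v|y)=H(v|x)+\delta$.

**Proof.** (a) Finite MI implies that $\pi_k(\cdot|x_k)$ is almost surely absolutely continuous with respect to the law of $u_k$. Its atoms are therefore atoms of that law. Hence $u_k$ is discrete and $H(u_k)=\mathcal I(x_k;u_k)+H(u_k|x_k)$. The vector $v$ is a function of the inputs, and $x_k$ is a function of $x,u_0,\dots,u_{k-1}$. Both claims follow from the chain rule.

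(b) Use zero input except at step $j$. There $x_j$ determines $x$. Draw $v$ from its conditional law given $x$, and apply $u_j=(\Phi(T,j+1)B_j)^\dagger L^{-1}v$.

(c) Since $v$ is discrete and translations preserve volume, almost surely
$$g(y)\Pr(v|y)=f(x)\Pr(v|x).\tag{1}$$
Take logarithms and expectations, and use $\mathbb E s(x)-\mathbb E\sigma(y)=\delta$. $\square$

A deterministic policy of finite cost thus gives a *piecewise translation*, that is, a map $\Psi(x)=x+v(x)$ where $v$ has countable range. The density of $\Psi(x)$ is
$$\hat g(y)=\sum_{x:\Psi(x)=y}f(x).$$
We call $x$ an *item* of size $f(x)$, and $y$ a *bin* with capacity $g(y)$ and load $\hat g(y)$. The terminal constraint says that every bin is exactly full.

In Sections 3 and 4 we assume $n\ge2$, $\delta>0$ and $\theta\le\theta_0$, where $\theta_0$ is sufficiently small. We write $t:=\log(1/\theta)$ and
$$G(\theta,\eta):=\mathbb E_\nu\min\{\theta^{-2/n}\sigma,\ \log(1/\eta)\},\qquad0\le\eta\le1.\tag{2}$$
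In particular, $G(\theta,0)=\frac n2\theta^{-2/n}$.

## 3 Lower Bound for Piecewise Translations

In this section, $\Psi$ is a piecewise translation such that the law of $\Psi(x)$ is within total variation distance $\eta$ of $\nu$.

### 3.1 Gaps Left by the Largest Items

Let $f_1(y)$ be the size of the largest item in bin $y$, or zero if the bin is empty. Define the *gap* $d(y):=|g(y)-f_1(y)|$. At any size, items outnumber bins only by a relative amount $\theta$. Few items are thus available for filling gaps, and most gaps must be extremely small.

**Lemma 2.** For $0<z\le1$,
$$\mathrm{vol}\{d\ge3z\}\le\theta\,V(\log(1/z)+n)+3\eta/z.$$

**Proof.** If $d\ge3z$, then $|g-\hat g|\ge z$ or $\hat g-f_1\ge2z$. The first event has volume at most $2\eta/z$.

Let $f_1,f_2,\dots$ be the item sizes in a bin. We always have $\sum_i\min\{f_i,z\}\ge\min\{\hat g,z\}$. If $\hat g-f_1\ge2z$, the left side is at least $2z$. Indeed, it equals $\hat g$ when $f_1<z$, and it is at least $z+\min\{\hat g-f_1,z\}$ otherwise. Integration over the bins gives
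$$z\,\mathrm{vol}\{\hat g-f_1\ge2z\}\le\int\min\{f,z\}\,d\mathrm{vol}-\int\min\{g,z\}\,d\mathrm{vol}+\eta.$$

For all $r>0$ we have $\mathrm{vol}\{f>r\}=(1+\theta)\mathrm{vol}\{g>e^\delta r\}\le(1+\theta)\mathrm{vol}\{g>r\}$. The difference of the two integrals is therefore at most
$$\theta\int\min\{g,z\}\,d\mathrm{vol}=\theta z\,\mathbb E V(\log(1/z)+\xi),$$
where $\xi$ is a standard exponential variable. Finally, $\|\ell+\xi\|_{L^p}\le\ell+\|\xi\|_{L^n}\le\ell+n$ for $\ell\ge0$. $\square$

### 3.2 Entropy of the Displacement

A fixed translation leaves a small gap only near a quadric. Small gaps therefore require many translations.

**Proposition 1.** $H(v)\ge G(\theta,\eta)-Ct$.

**Proof.** We may assume $\eta<\theta$, since otherwise $G\le t$. Put $\alpha:=\theta^{1/p}$ and $\ell_*:=\log(\theta/\eta)\in(0,\infty]$.

*Step 1: the mismatch is small.* For $0\le\ell<\ell_*$, apply Lemma 2 with $z=e^{-\ell}/3$. Since $V$ is superadditive,
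$$\mathrm{vol}\{d\ge e^{-\ell}\}\le\theta V(\ell+C)=V(\alpha(\ell+C)).$$
Centered balls maximize $\nu$ among sets of a given volume. Hence $\nu\{d<e^{-\ell}\}\ge\nu\{\sigma>\alpha(\ell+C)\}$.

Let $\Lambda(x):=-\log|g(\Psi(x))-f(x)|\ge0$. Counting only the largest item in each bin gives
$$\mu\{\Lambda>\ell\}\ge\int_{\{d<e^{-\ell}\}}f_1\,d\mathrm{vol}\ge\nu\{\sigma>\alpha(\ell+C)\}-\int\min\{g,e^{-\ell}\}\,d\mathrm{vol}.$$
The last term integrates to $p+1$ over $\ell\in[0,\infty)$. Integrating over $[0,\ell_*)$, we obtain $\mathbb E\Lambda\ge G-t-C$.

For $u\in\mathbb R^n$, define $q_u(x):=s(x)-\sigma(x+u)$. This is a nonzero quadratic polynomial because $\Sigma\ne I$. We have $|g(x+u)-f(x)|\ge\frac12f(x)\min\{|q_u(x)|,1\}$, so
$$\mathbb E\log^+\frac1{|q_v(x)|}\ge G-t-C.\tag{3}$$

*Step 2: a test function.* Define
$$\psi_u:=1+\alpha|q_u|^{\alpha-1}\big(|q_u|+\|\nabla q_u\|\big)\mathbf 1\{|q_u|\le1\}.$$
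On any line parallel to the $i$th axis, $q_u$ has at most two intervals of monotonicity. The integral of $\alpha|q_u|^{\alpha-1}|\partial_iq_u|\mathbf 1\{|q_u|\le1\}$ along the line is thus at most $4$. Since $\mu$ is a product of laws with bounded densities, $\int\psi_u\,d\mu\le C$ uniformly in $u$.

Jensen's inequality gives $\mathbb E[\log\psi_u(x)\mid v=u]\le\log(C/\Pr(v=u))$. Therefore
$$H(v)\ge\mathbb E\log\psi_v(x)-C.\tag{4}$$

*Step 3: $q_u$ and its gradient are rarely both small.* Let $P(x):=s(x)-\sigma(\Sigma^{-1}x)$, which does not depend on $u$. With $y=x+u$,
$$\nabla q_u=\Sigma^{-1}x-y,\qquad P-q_u=-\tfrac12(\nabla q_u)^\top(y+\Sigma^{-1}x).$$
If $|q_u|\le1$, then $\|y\|\le C(1+\|x\|)$, and so $|P|\le C(1+\|x\|)(|q_u|+\|\nabla q_u\|)$. It follows that
$$\log\psi_u\ge(1-\alpha)\log^+\frac1{|q_u|}+\log\alpha-\log^+\frac1{|P|}-\log\big(C(1+\|x\|)\big).\tag{5}$$
This also holds when $|q_u|>1$, since the right side is then negative.

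Write $P=\delta(1+\chi\varrho)$, where $\varrho=s(x)-\delta$ and $\chi$ depends only on the direction of $x$. The variable $\varrho$ has the Gamma$(p)$ law and is independent of $\chi$. Since $\log\varrho$ has a bounded density, $\Pr(|1+\chi\varrho|\le z)\le Cz$ for $z\le1/2$. Hence $\mathbb E\log^+(1/|P|)\le t+C$.

Combining this with (3)–(5) and $\alpha G\le p$ proves the claim. $\square$

## 4 Construction of Piecewise Translations

We now attain the bound of Proposition 1. We divide the bins into slots whose sizes match the supply of items. Most items are then placed with few translations, and the remaining ones are used to fill every bin exactly. We take $\theta_0$ so small that each fixed polynomial in $t$ that occurs below is at most $\theta^{-1}$.

### 4.1 Matching Sets of Equal Volume

The first tool is a classical exhaustion argument. For one pair of Jordan measurable sets it is essentially [5, Lemma 10].

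**Lemma 3.** Let $E_1,\dots,E_N$ be disjoint bounded sets, and let $\mathrm{vol}\,F_i=\mathrm{vol}\,E_i$. Suppose that all the sets $F_i-E_i$ lie in one ball of volume $\Omega\ge1$. Then there are vectors $u^1,u^2,\dots$ and an index function $\iota$ such that $x\mapsto x+u^{\iota(x)}$ maps each $E_i$ bijectively onto $F_i$, and
$$\mathrm{vol}\{\iota>z\}\le2N\Omega/z\qquad(z\ge1).\tag{6}$$

**Proof.** Let $E_i',F_i'$ be the unmatched parts after $r$ steps, and put $e_r:=\sum_i\mathrm{vol}\,E_i'$. The average of $\sum_i\mathrm{vol}(E_i'\cap(F_i'-u))$ over $u$ in the ball is
$$\sum_i(\mathrm{vol}\,E_i')^2/\Omega\ge e_r^2/(N\Omega).$$
Choose $u^{r+1}$ that attains at least this average, and match these intersections. Then $1/e_{r+1}\ge1/e_r+1/(N\Omega)$, so $e_r\le N\Omega/r$. $\square$

We will use the following consequence of (6):
$$\int\log^+\frac{\iota}{N\Omega}\,d\mathrm{vol}\le2.\tag{7}$$

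### 4.2 Division of the Bins into Slots

The *level* of an object of size $z$ is $-\log z$. A family of objects has *level density* $h$ if the number of its members with level in a set $Z$, integrated with respect to $\mathrm{vol}$, equals $\int_Zh$. The bins and the items have level densities
$$b(\ell):=\frac{\ell^{p-1}}{\Gamma(p)}\mathbf 1\{\ell>0\},\qquad a(\ell):=(1+\theta)b(\ell-\delta).$$
Because $n\ge2$, the function $b$ is nondecreasing.

Set $K:=(p+20)t$ and $R:=(1+1/\theta)^{1/p}$, so that $1\le R\le\theta^{-1/p}+1\le2/\theta$. Define
$$Q_0(\sigma):=K+R\sigma+R(\sigma-K)_+,\qquad Q_i(\sigma):=2^{i+6}R(K+\sigma)\quad(i\ge1).$$
For $i\ge1$ let $d_i(y):=e^{-Q_i(\sigma(y))}$. Then $d_{i+1}=d_i^2$.

The direction of $y$ has an atomless law. We can therefore choose functions $\xi_0,\xi_1,\dots$ of this direction that are independent and uniform on $[0,1]$. All random choices in this subsection use these functions, so they are deterministic functions of $y$.

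We set aside the bins in
$$D:=\{1\le\sigma\le2,\ \xi_0\le\theta^5\}.$$
Both $\mathrm{vol}\,D$ and $\nu(D)$ lie between $c\theta^5$ and $C\theta^5$. The capacity of every other bin is divided into three parts:

- a *reserve* of size $d_1(y)$;
- a *small slot* of level $Q_0(\sigma)+\xi_1$;
- the rest, called the *core*, whose level is denoted by $\tau(y)$.

Explicitly,
$$\tau=\sigma-\log\big(1-e^{\sigma-Q_0(\sigma)-\xi_1}-e^{\sigma-Q_1(\sigma)}\big).$$
Thus $0\le\tau-\sigma\le4e^{-K}$ and $|\partial\tau/\partial\sigma-1|\le CRe^{-K}$. By a change of variables, the level density $\tilde b$ of the cores is locally bounded and satisfies
$$|\tilde b(\ell)-b(\ell)|\le C\theta^{p+19}b(\ell)+C\theta^5\mathbf 1_{[1,3]}(\ell)\qquad(\ell\ge\delta).\tag{8}$$

The next lemma cuts a few cores so that all large items are needed, while some small items remain spare.

**Lemma 4.** Each core can be cut into finitely many slots so that these slots have level density $a-\varphi$, where $\varphi\ge0$ and the following hold.

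(i) $\varphi=0$ on $[0,3t]$.

(ii) $\varphi(\ell)\ge c\theta^2+R^{-p}b(\ell-3)\mathbf 1\{\ell\ge K\}$ for $\ell\ge5t+2$.

(iii) The bins with $\sigma\le2t$ whose core is cut have $\nu$-measure $O(\theta)$.

**Proof.** Let $h\ge0$ solve
$$h'=-h+2w,\qquad w:=(h+\tilde b-a)_+,\qquad h(0)=0.$$
The right side is Lipschitz in $h$, so the solution exists and is unique. Put $\varphi:=(a-\tilde b-h)_+$.

Starting from the core, cut a piece of level $\ell$ at a uniform point with probability $\lambda(\ell):=w/(h+\tilde b)$, where $0/0:=0$. Treat both new pieces in the same way. The pieces that are not cut are the slots.

A cut at level $z$ produces pieces with level density $2e^{z-\ell}$ on $\ell>z$. The level density $\zeta$ of all pieces that ever occur is therefore the Neumann series solution of the Volterra equation
$$\zeta(\ell)=\tilde b(\ell)+2\int_0^\ell e^{z-\ell}\lambda(z)\zeta(z)\,dz.$$
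By uniqueness, $\zeta=h+\tilde b$. Hence the cut pieces have level density $w$, and the slots have level density $h+\tilde b-w=a-\varphi$.

*Proof of (i).* Define
$$M(\ell):=\int_0^\ell e^{-z}(b-a)\,dz=e^{-\ell}\int_0^\delta e^zb(\ell-z)\,dz,$$
and let $\tilde M(\ell):=\int_0^\ell e^{-z}(\tilde b-a)\,dz$. The bound on $\tau-\sigma$ and the equation for $h$ give
$$\tilde M(\ell)=M(\ell)-\nu(D\cap\{\sigma\le\ell\})+O(\theta^{p+20}),\tag{9}$$
$$\tfrac12e^{-\ell}h(\ell)=\tilde M(\ell)+\int_0^\ell e^{-z}\varphi\,dz.\tag{10}$$
Since $b$ is nondecreasing, so is $e^\ell M$, and thus $M'+M\ge0$. For $\ell\ge\delta$, (8)–(10) yield
$$e^{-\ell}(h+\tilde b-a)\ge2\tilde M+M'+e^{-\ell}(\tilde b-b)\ge M-C\theta^{p+19}-C\theta^5\mathbf 1\{\ell\ge1\}.$$
We have $M\ge c\theta^p$ on $[\delta,1]$ and $M\ge c\theta e^{-\ell}\ge c\theta^4$ on $[1,3t]$. The right side is therefore positive on $[\delta,3t]$. On $[0,\delta]$ we have $a=0$. This proves (i).

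*Proof of (ii).* Let $\ell\ge3t$. On $[\ell-3,\ell]$ we have $\max b'\le2\min b'$. Together with $\delta\le\theta$, this gives $b(\ell)-b(\ell-\delta)\le\theta(b(\ell-\delta)-b(\ell-3))$. By (8),
$$\theta b(\ell-3)-\theta^{19}b(\ell)\le a-\tilde b\le(\theta+\theta^{19})b(\ell).\tag{11}$$
In particular, $0.9\,\theta b\le a-\tilde b\le1.1\,\theta b$ on $[3t,\infty)$.

By (9), $\tilde M(5t)\le\theta^6b(5t)-c\theta^5+C\theta^{p+20}<0$. It follows from (10) and (i) that $\varphi(\ell_1)>0$ for some $\ell_1\in[3t,5t]$. Then $h(\ell_1)\le1.1\,\theta b(\ell_1)$. For $\ell\ge\ell_1$, as long as $h\le1.2\,\theta b(\ell_1)$, we have
$$h'=\max\{-h,\ h-2(a-\tilde b)\}\le-h/2.$$
Consequently
$$h(\ell)\le1.1\,\theta b(\ell)e^{-(\ell-5t)/2}\qquad(\ell\ge5t).$$
For $\ell\ge5t+2$ this gives $w=0$ and $\varphi\ge0.4\,\theta b$. For $\ell\ge K$, (11) gives $\varphi\ge\theta b(\ell-3)-2\theta^9b(\ell)$. Since $\theta-R^{-p}=\theta^2/(1+\theta)$, (ii) follows. Moreover $\int w<\infty$, so almost every core is cut finitely often.

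*Proof of (iii).* These bins satisfy $\tau\le3t$ and $g\le2e^{-\tau}$. By (i) and (10), their measure is at most
$$2\int_0^{3t}e^{-\ell}w\,d\ell=2\int_0^{3t}(2\tilde M+\tilde M')\,d\ell.$$
This is $O(\theta)$ by (9), because $\int_0^\infty M=\delta$ and $M\le C\delta$. $\square$

### 4.3 Placement of Most Items

For each integer $j\ge0$, divide $[j,j+1)$ into $N_j:=\lceil e^{2Q_1(j+1)}\rceil$ equal half-open *cells*. Cell lengths are nonincreasing, and the cell containing $\ell$ has length at most $e^{-2Q_1(\ell)}$.

Call a bin *regular* if it lies outside $D$, satisfies $3\theta\le\sigma\le2t$, and has an uncut core. By Lemma 4 (iii) and $p\ge1$, the regular bins have $\nu$-measure $1-O(\theta)$. For cells $\gamma,\gamma'$, define the *quota*
$$m_{\gamma\gamma'}:=\mathrm{vol}\{y\text{ regular}:\ \tau(y)\in\gamma,\ \sigma(y)\in\gamma'\}.$$

To bound entropies, we give the translations nonnegative *weights* $\omega(u)$ of total at most one, and use $H(v)\le\mathbb E\log(1/\omega(v))$. If a translation is used several times, its weights are added.

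**Lemma 5.** There are a set $E^*$ with $\mu(E^*)\ge1-C\theta$, an injective piecewise translation $\Psi:E^*\to\mathbb R^n\setminus D$, and weights $\omega$ such that
$$\mathrm{vol}\{x\in E^*:\ s(x)\in\gamma,\ \sigma(\Psi(x))\in\gamma'\}\le m_{\gamma\gamma'}\quad\text{for all }\gamma,\gamma',\tag{12}$$
$$\log\frac1{\omega(v(x))}\le R\,\sigma(\Psi(x))+Ct\quad\text{on }E^*.\tag{13}$$

**Proof.** We consider only pairs of cells with positive quota. These cells lie in $[2\theta,3t]$. Assign the pair $(\gamma,\gamma')$ to the group $i:=\lceil K+R\sup\gamma'\rceil$. There are at most $\theta^{-2}$ groups. For $\sigma\in\gamma'$, the level $\tau$ is monotone in $\xi_1$, with $|\partial\tau/\partial\xi_1|\ge e^{-i-1}$. Hence
$$m_{\gamma\gamma'}\le\theta^{-1}e^i|\gamma||\gamma'|.\tag{14}$$

We treat the groups in turn and use one translation at a time. Let $E_\gamma$ be the set of unused items with level in $\gamma$. Let $F_{\gamma'}$ be the set of unused bins outside $D$ with level in $\gamma'$. Let $m'_{\gamma\gamma'}$ be the remaining quota. We have
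$$\sum_{\gamma'}m'_{\gamma\gamma'}\le\mathrm{vol}\,E_\gamma,\qquad\sum_\gamma m'_{\gamma\gamma'}\le\mathrm{vol}\,F_{\gamma'}.\tag{15}$$
These inequalities hold initially by Lemma 4, and matching lowers both sides equally.

With subscripts denoting coordinates, define
$$\Delta(x,y):=x_1y_2/\Sigma_{11}-x_2y_1/\Sigma_{22},$$
$$o_{\gamma\gamma'}(u):=\mathrm{vol}\{x\in E_\gamma:\ x+u\in F_{\gamma'},\ |\Delta(x,x+u)|\ge\theta^{21}\}.$$

*Upper bound on the overlap.* Fix $u$ and $x_3,\dots,x_n$. The map $(x_1,x_2)\mapsto(s(x),\sigma(x+u))$ is quadratic and has Jacobian $\Delta(x,x+u)$. By Bézout's theorem, each value has at most four preimages with nonzero Jacobian. The area formula, followed by integration over the other coordinates, which are $O(\sqrt t)$, gives
$$o_{\gamma\gamma'}(u)\le\theta^{-22}|\gamma||\gamma'|.\tag{16}$$

*Lower bound on the average overlap.* Given their levels, write $x=\sqrt{2(s-\delta)}\,\Sigma^{1/2}e$ and $y=\sqrt{2\sigma}\,e'$. Under $\mathrm{vol}\otimes\mathrm{vol}$, the vectors $e,e'$ are independent and uniform on the unit sphere. Given $e$, the quantity $\Delta$ is a linear form in $e'$ of norm at least $c\theta|e_1|$.

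For $n\ge2$ we have $\Pr(|e_1|\le z)\le Cz$. Treating the event $|e_1|\le\theta^{10}$ separately, we get $\Pr(|\Delta|<\theta^{21})\le C\theta^{10}$. By Fubini's theorem,
$$\int o_{\gamma\gamma'}\,d\mathrm{vol}\ge\mathrm{vol}\,E_\gamma\,\mathrm{vol}\,F_{\gamma'}-\theta^9|\gamma||\gamma'|.\tag{17}$$

*One step.* Suppose that the remaining quota of group $i$ is at least $\theta^3$. Call a pair *rich* if $\mathrm{vol}\,E_\gamma\ge\theta^4|\gamma|$ and $\mathrm{vol}\,F_{\gamma'}\ge\theta^4|\gamma'|$. By (15), the other pairs carry a remaining quota of at most $6t\theta^4\le\theta^3/2$. For rich pairs, the right side of (17) is at least $\frac12\theta^8|\gamma||\gamma'|$.

One translation $u$ can match a volume $\min\{m'_{\gamma\gamma'},o_{\gamma\gamma'}(u)\}$ for all pairs of the group simultaneously. Indeed, the overlap sets are disjoint and a translation is injective. By (14) and (16),
$$\min\{m'_{\gamma\gamma'},o_{\gamma\gamma'}(u)\}\ge\theta^{22}e^{-i}\,\frac{m'_{\gamma\gamma'}\,o_{\gamma\gamma'}(u)}{|\gamma||\gamma'|}.$$
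All useful $u$ lie in a ball of volume $\theta^{-1}$. Summing over the rich pairs and averaging over this ball, we find a translation that matches a volume of at least $\frac14\theta^{34}e^{-i}\ge\theta^{35}e^{-i}$.

*Conclusion.* The total quota is at most $\theta^{-1}$. After at most $\theta^{-36}e^i$ steps, less than $\theta^3$ of the quota of group $i$ remains. Give each translation of this group the weight $\theta^{38}e^{-i}$. The weights sum to at most one, and (13) follows from $i\le K+R\sigma+2$ for $\sigma\in\gamma'$.

The unmatched quota totals at most $\theta$. On each pair of cells, the item sizes are at least $1-\theta$ times the bin capacities. Hence $\mu(E^*)\ge1-C\theta$. $\square$

### 4.4 Completion of the Packing

The remaining items have mass $O(\theta)$. We can therefore afford a cost of order $Rt$ per unit mass for them.

**Proposition 2.** For every $\eta\in[0,1]$, there is a piecewise translation $\Psi$ such that the law of $\Psi(x)$ is within total variation distance $\eta$ of $\nu$, and
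$$H(v)\le G(\theta,\eta)+Ct,\qquad\mathbb E\|v\|^2\le C.$$

**Proof.** Steps 1–5 treat $\eta=0$. To *fill* a slot means to put into its bin one item whose level lies in the same cell as the level of the slot. Steps 1 and 2 define the slots, and Step 3 shows that they can be filled.

*Step 1: round 0.* Start from the map of Lemma 5. Euclidean sets of equal finite volume are isomorphic as measure spaces. By (12), each set $\{\sigma\in\gamma'\}\setminus D$ therefore has a volume-preserving bijection $y\mapsto y^*$ onto itself with the following property. If $y=\Psi(x)$ with $x\in E^*$ and $s(x)\in\gamma$, then $y^*$ is regular and $\tau(y^*)\in\gamma$.

Give bin $y$ the slots designed for $y^*$. This does not change their level density, and every item of $E^*$ now fills a slot. Round 0 fills all the other slots, including the small ones.

The cells that contain $\sigma(y)$ and the levels of these slots have length at most $d_1(y)^2$. Hence $g$ and $d_1$ each change by at most $d_1(y)^2$ between $y$ and $y^*$. The total item size differs from the total slot size by at most $2d_1(y)^2$. After round 0, the free capacity of bin $y$ is thus within $4d_1^2$ of $d_1$.

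*Step 2: rounds $i\ge1$.* Suppose that each $y\notin D$ has free capacity $r(y)\in[d_i/2,2d_i]$. Round the level of $r-d_{i+1}$ to the left endpoint of its cell, and let $z(y)$ be the resulting size. The function $z$ takes countably many values, each on a set of finite volume. On each such set, choose a function $U$ that is uniformly distributed on $[1/3,2/3]$. Create two slots of sizes $zU$ and $z(1-U)$, and fill them.

The cells involved have length at most $d_i^2$. The new free capacity is therefore $d_{i+1}+O(d_i^3)$, which lies in $[d_{i+1}/2,2d_{i+1}]$. After all rounds, every bin outside $D$ is exactly full.

*Step 3: there are enough items.* The small slots have levels at least $K$ and level density at most $R^{-p}b(\ell-K)$. For $\ell>K+RK+1$, the slope of $Q_0$ doubles and this bound is halved.

In round $i\ge1$, both $-\log U$ and $-\log(1-U)$ have density at most $2$, and the slot levels are within $2$ of $Q_i(\sigma)$. The level density of the slots of this round is therefore at most
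$$4\,\mathrm{vol}\{|Q_i(\sigma)-\ell|\le2\}\le16\,(2^{i+6}R)^{-p}\,b(\ell-3).$$
Together, the rounds $i\ge1$ contribute at most $\frac14R^{-p}b(\ell-3)$, and nothing below level $128RK-2$.

The slots not counted in Lemma 4 thus have level density at most $R^{-p}b(\ell-3)\mathbf 1\{\ell\ge K\}$. By Lemma 4, the volume of slots in any cell is at most the volume of items in that cell.

We can now fill the slots in *batches*. Within each round, rank the slots of a bin by decreasing size. For each rank and each cell, take the bins whose slot of that rank is unfilled and has its level in that cell. Match them to an equal volume of unused items from the cell, using Lemma 3 with $N=1$.

*Step 4: the unused items go into $D$.* By Lemma 4 (i), no unused item has level below $\lfloor3t\rfloor$. By Lemma 4 (ii) and Step 3, each integer $j\ge5t+2$ has unused items of volume at least $c\theta^2$ with levels in $[j,j+1)$. Hence, for every integer $j\ge\lfloor3t\rfloor$, the unused items of level at least $j+1$ have mass at least
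$$c\theta^4e^{-j}\ge2e^{-j}\,\mathrm{vol}\,D.\tag{18}$$

Treat the intervals $[j,j+1)$ in increasing order, and divide their unused items into batches of volume $e^{-j}\mathrm{vol}\,D$, with one smaller last batch if necessary. All bins outside $D$ are full, so the total free capacity of $D$ always equals the unplaced mass. By (18), the bins of $D$ with free capacity at least $e^{-j}$ hold a total free capacity of at least $e^{-j}\mathrm{vol}\,D$. Capacities are at most one, so these bins have volume at least $e^{-j}\mathrm{vol}\,D$. Lemma 3 places the next batch in them.

In the end, every item is placed and no bin overflows. Since the total masses agree, $\Psi(x)\sim\nu$.

*Step 5: entropy.* A slot with level in $[j,j+1)$ has rank at most $e^{j+1}$ and round number at most $j+2$. Step 4 adds at most $C\theta^{-5}(j+1)^pe^j$ batches for this interval. The number of its batches is thus bounded by a number $n_j\ge1$ with $\log n_j\le CR(K+j)$.

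The bins of these batches satisfy $\sigma\le j+2$, so Lemma 3 applies with $\Omega_j=C(j+2)^p$. Give the $\iota$th translation of each such batch the weight $2^{-j-2}n_j^{-1}\iota^{-2}$. These weights sum to at most one.

Summing (6) over the batches shows that (7) holds for these items with $N\Omega=n_j\Omega_j$. Since $f\le e^{-j}$ on them, summation over $j$ gives
$$\int_{(E^*)^c}\log\frac1{\omega(v)}\,d\mu\le C+CR\int_{(E^*)^c}(K+s)\,d\mu\le C+CR\big(K\theta+\mathbb E(s-K)_+\big)\le Ct.$$
The last step uses $R\theta\le2$. We combine these weights with those of (13), halving both. This gives
$$H(v)\le pR+Ct\le G(\theta,0)+Ct.$$

*Step 6: positive tolerance.* Let $A:=\{x\in E^*:R\sigma(\Psi(x))>\log(1/\eta)\}$. If $A$ is nonempty, then $\log(1/\eta)\le3Rt\le\theta^{-2}$. Divide $A$ into $N\le4t/\eta$ sets $E_i$, on each of which $s$ varies by at most $\eta$. Match $E_i$ to $\Psi(E_i)$ anew by Lemma 3, with $\Omega=\theta^{-1}$.

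In each bin, at most one item is replaced, and its size changes by a factor in $[e^{-\eta},e^\eta]$. The new load satisfies $|\hat g-g|\le2\eta g$. This gives the tolerance $\eta$ and the bound $\mathbb E\|v\|^2\le C$, which also holds for $\eta=0$.

Give the new translations the weights $\frac12\theta^2\iota^{-1-\theta^2}$, whose sum is at most one. By (7), the contribution of $A$ to $\mathbb E\log(1/\omega(v))$ is at most $\mu(A)\log(1/\eta)+Ct$. Divide all three families of weights by three. With $\Psi$ still denoting the exact map, the new displacement has entropy at most
$$\mathbb E\min\{R\sigma(\Psi(x)),\log(1/\eta)\}+Ct\le G(\theta,\eta)+Ct.\qquad\square$$

## 5 Least Randomness and Optimal Cost

We return to Problem 1, with no restriction on the sign or size of $\delta$. Linear changes of coordinates preserve piecewise translations and the entropy of their displacement. Propositions 1 and 2 therefore apply to any pair of centered nondegenerate Gaussians in dimension $n\ge2$ whose entropy difference is positive and small enough for their $\kappa$.

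### 5.1 Least Randomness

**Theorem 1.** Every admissible policy satisfies $\mathcal S(\pi)\ge\max\{0,-\delta\}$. The inequality is strict if $\delta=0$ and $\Sigma_{\rm free}\ne\Sigma_{\rm fin}$.

If $n\ge2$ and Assumption 1 holds, then $\max\{0,-\delta\}$ is the infimum of $\mathcal S$ over admissible policies, and it is attained in all other cases. Under these assumptions, a deterministic admissible policy exists if and only if
$$|\Sigma_{\rm fin}|<|\Sigma_{\rm free}|\quad\text{or}\quad\Sigma_{\rm fin}=\Sigma_{\rm free}.$$

**Proof.** The inequality follows from Lemma 1 (a) and (c). Suppose that $\delta=0$ and $\mathcal S(\pi)=0$. Then $H(v|x)=H(v|y)=0$, and (1) gives $f(x)=g(x+v)$ almost surely. For some $u$, the polynomial $s(x)-\sigma(x+u)$ thus vanishes on a set of positive measure. It then vanishes identically, so $\Sigma=I$.

For the second part, Lemma 1 (b) shows that it suffices to construct couplings of $\mu$ and $\nu$ with $H(v)<\infty$.

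If $\delta>0$, consider the laws $\mathcal N(0,\Sigma^{1-i/r})$ for $i=0,\dots,r$. Consecutive laws have entropy difference $\delta/r$ and admit the same $\kappa$. For large $r$, Proposition 2 with $\eta=0$ maps each law to the next. The composition is a piecewise translation with $H(v)<\infty$.

If $\delta<0$, the previous case gives a piecewise translation from $\nu$ to $\mu$. The resulting coupling has $H(v|y)=0$, and so $H(v|x)=-\delta$.

If $\delta=0$, map both $\mu$ and $\nu$ to $\mathcal N(0,(1-\varepsilon)I)$, and glue the two couplings along their common image $x'$. Then $H(v)<\infty$, and
$$H(v|x)\le H(y-x'|x')=-p\log(1-\varepsilon),$$
which tends to zero with $\varepsilon$. If moreover $\Sigma=I$, zero input is admissible. $\square$

**Remark 2.** Assumption 1 cannot be replaced by reachability. Take $T=2$, $A_k=I$, $B_0=(1,0)^\top$, $B_1=(0,1)^\top$, $\Sigma_{\rm ini}=\mathrm{diag}(9,1/4)$ and $\Sigma_{\rm fin}=I$. Then $\delta>0$. Under any admissible policy, the coordinates of the state at time 1 have variances $1$ and $1/4$. Its differential entropy is thus below that of the target. A piecewise translation cannot raise differential entropy, because the density at the image of a point is at least the density at that point. Hence no deterministic policy is admissible.

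### 5.2 Cost of the Least Random Policies

**Theorem 2.** Let $n\ge2$. There are $\theta_0,C>0$, depending only on $n$ and $\kappa$, such that the following hold when $0<\theta\le\theta_0$.

(a) Let $\delta>0$ and $\eta\in[0,1]$. Let $J^*$ be the infimum of $J$ over deterministic policies whose terminal law is within total variation distance $\eta$ of $\mathcal N(0,\Sigma_{\rm fin})$. Then, with $G$ as in (2),
$$J^*\ge G(\theta,\eta)-C\log(1/\theta).$$
Under Assumption 1, we also have
$$J^*\le G(\theta,\eta)+C\log(1/\theta)+C\beta^2.$$

(b) Let $\delta<0$, and let $J^*$ be the infimum of $J$ over admissible policies with $\mathcal S(\pi)=-\delta$. Then the same two statements hold with $G(\theta,0)=\frac n2\theta^{-2/n}$ in place of $G(\theta,\eta)$.

**Proof.** In (a), the lower bound follows from Lemma 1 (a) and Proposition 1. The upper bound follows from Lemma 1 (b) and Proposition 2.

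In (b), Lemma 1 gives $H(v|y)=0$ and $J(\pi)\ge H(v)-|\delta|$. The map $y\mapsto x$ is thus a piecewise translation from $\nu$ to $\mu$, and Proposition 1 applies to it. Conversely, Proposition 2 supplies such a map. Its coupling has $H(v|x)=-\delta$, and Lemma 1 (b) realizes it. $\square$

The divergence is caused entirely by the limit on randomness. Under Assumption 1, the construction in the proof of Lemma 1 (b) realizes the independent coupling of $\mu$ and $\nu$ by a linear Gaussian policy. Its cost is at most $\frac n2\log(1+\kappa)+\frac n2\beta^2(1+\kappa)$. This bounds the optimal value in [1] uniformly in $\theta$.

Formula (2) also shows where the power law applies. It governs the cost when $\log(1/\eta)\gg\theta^{-2/n}$. When $\log(1/\theta)\ll\log(1/\eta)\ll\theta^{-2/n}$, the leading term is $\log(1/\eta)$.

### 5.3 Scalar Systems

For $n=1$, the level density $b$ is decreasing on $(0,\infty)$ and the proof of Lemma 4 fails. The next theorem shows that the existence result itself fails.

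**Theorem 3.** Let $n=1$, $\Sigma_{\rm fin}>\Sigma_{\rm free}/2$ and $\Sigma_{\rm fin}\ne\Sigma_{\rm free}$. Then no deterministic policy is admissible, for any horizon and any input matrices.

**Proof.** The case $\delta<0$ is covered by Theorem 1, so let $0<\delta<\frac12\log2$. All capacities are at most one. An item larger than $1/2$ therefore needs a bin larger than $1/2$, and no bin holds two such items. A deterministic admissible policy would thus give $\mathrm{vol}\{f>1/2\}\le\mathrm{vol}\{g>1/2\}$, that is,
$$e^{2\delta}(\log2-\delta)\le\log2.$$
The logarithm of the left side is strictly concave in $\delta$, and equality holds at $\delta=0$ and at $\delta=\frac12\log2$. The inequality is therefore false between these two values. $\square$

## 6 Numerical Examples

We first consider the experiment in [1, Section 6]. It is noise-free, with $n=2$, $T=5$ and invertible $B_k$. Its data give $|A_k|=0.925$, $|\Sigma_{\rm ini}|=0.51$ and $|\Sigma_{\rm fin}|=0.4226$. Hence
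$$\delta=5\log0.925+\tfrac12\log(0.51/0.4226)\approx-0.296.$$
By Theorem 1, no choice of priors allows a deterministic policy of finite cost. The Gaussian noise used in [1] can be replaced by about $0.296$ nats of discrete randomness, and by no less. If the target covariance is multiplied by $\lambda>0$, a deterministic admissible policy exists for $\lambda\le0.743$ and does not exist for $\lambda\ge0.744$.

Next take $n=2$, $A_k=B_k=I$, $\Sigma_{\rm ini}=(1+\theta)I$ and $\Sigma_{\rm fin}=I$. The Gaussian coupling in which $v$ is independent of $y$ gives a policy of cost $\theta+\log(1+\theta)\le2\theta$. By Theorem 2, the optimal deterministic cost is $1/\theta+O(\log(1/\theta))$ as $\theta\downarrow0$, uniformly in the horizon. As the required correction vanishes, the stochastic cost tends to zero and the deterministic cost tends to infinity.

## 7 Conclusion

We studied how far the stochastic policies of MI optimal density control can be derandomized for noise-free systems with invertible state matrices. For $n\ge2$ and one fully actuated step, we found the least randomness exactly. Near the entropy threshold, we found its cost up to a logarithmic term. The constructed policies are measurable and may use countably many input values. They establish sharpness and are not meant as practical designs.

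We have not determined whether the factor two in Theorem 3 is sharp. The criteria for underactuated systems and for systems with process noise also remain open.
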